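# NON-STATIONARY LIMIT POINTS CAUSED BY LOWERING THE PENALTY COEFFICIENT IN EXACT PENALTY METHODS

Claude

*Autonomous unpublished manuscript*

## RESUME

L'algorithme de Bonnans (1984) rend le pas unité admissible en diminuant le coefficient de pénalisation. Nous montrons qu'il peut osciller indéfiniment entre deux points selles, à partir d'un ouvert de points initiaux, lorsqu'on minimise un polynôme sur la sphère. Nous établissons ensuite une obstruction analogue pour une classe de règles d'adaptation, avec des matrices convenablement choisies.

## ABSTRACT

The 1984 algorithm of Bonnans obtains the unity stepsize by lowering the penalty coefficient after the best optimality residual has improved. Its global convergence theorem gives a stationary limit point along a subsequence only. We show that this restriction cannot be removed. For every choice of the parameters, with Euclidean norms and identity matrices, we construct a polynomial to be minimized on the unit sphere of $\mathbb R^3$. From an open set of starting points, the iterates oscillate forever between two strict saddle points. They have infeasible limit points, and no limit point is a local solution.

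We then consider all deterministic first-order rules for the same line search that keep the multiplier of the quadratic program inside the penalty range, with a fixed relative margin, and increase the parameters only in response to the multipliers. If the matrices may be any bounded, uniformly positive definite sequence, no such rule ensures both the asymptotic admissibility of the unity stepsize and the stationarity of all limit points. A rule that can restore an old coefficient ensures both on bounded runs with regular limit points.

## I - INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^3$. The problem under study is

$$(1.1)\qquad \text{Min } f(x),\qquad g(x)=0 .$$

All norms are Euclidean. A point is *regular* if $\nabla g$ has rank $m$ there. It is *stationary* if $g=0$ and $\nabla f+\nabla g\,\lambda=0$ for some $\lambda$. A regular stationary point is a *strict saddle* if the Hessian of the lagrangian has eigenvalues of both signs on the tangent space.

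Given $x^k$ and a symmetric positive definite matrix $H^k$, let $\lambda^k$ be the multiplier of the quadratic program

$$(1.2)\qquad \text{Min } \nabla f(x^k)^td+\tfrac12d^tH^kd,\qquad g(x^k)+\nabla g(x^k)^td=0 .$$

The solution of (1.2) can be combined with a line search on $f+r|g|$ (S.P. Han [8]), but the unity stepsize may then be refused arbitrarily near a solution (N. Maratos [10]). J.F. Bonnans [3] overcomes this by using

$$\theta_{p,r}(x)=f(x)+p^tg(x)+r|g(x)|,$$

with $p$ close to the optimal multiplier and $r$ small. We recall his algorithm as given in the report [3]; the later article [4] treats the same subject.

Write $\theta^k=\theta_{p^k,r^k}$, and let $\tilde\theta^k$ be obtained from $\theta^k$ by linearizing $f$ and $g$ at $x^k$. The direction $d^k$ solves

$$(1.3)\qquad \text{Min } \tilde\theta^k(x^k+d)+\tfrac12d^tH^kd .$$

It satisfies $H^kd^k+\nabla f(x^k)+\nabla g(x^k)\mu^k=0$ for a multiplier $\mu^k$ with $|\mu^k-p^k|\le r^k$. If $|\lambda^k-p^k|\le r^k$, then $d^k$ solves (1.2) and $\mu^k=\lambda^k$. Fix $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. The next point is $x^{k+1}=x^k+\rho^kd^k$, where $\rho^k$ is the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ such that

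$$(1.4)\qquad \theta^k(x^k+\rho d^k)-\theta^k(x^k)\le\sigma\big(\tilde\theta^k(x^k+\rho d^k)-\theta^k(x^k)\big).$$

The parameters are driven by the residual and its record value:

$$D^k=|\nabla f(x^k)+\nabla g(x^k)\mu^k|+|g(x^k)|,\qquad S^k=\max_{j\le k}1/D^j,\qquad S^0=S^1 .$$

Let $\alpha_1,\dots,\alpha_4$ be positive, with $\alpha_4<1$. Let $\ell$ be the last iteration at which $p$ was updated ($\ell=1$ if there is none). Then

$$(1.5)\qquad p^{k+1}=\begin{cases}\lambda^k&\text{if } S^k-S^{k-1}>\alpha_1\text{ or }S^k\ge(1+\alpha_2)S^\ell,\\ p^k&\text{otherwise.}\end{cases}$$

(The second line is printed as $p^{k-1}$ in [3], which we read as a misprint.)

Call iteration $k$ a *release* if $\rho^k\ne1$ and $S^k-S^{\ell'}>1$, where $\ell'$ is the previous release ($\ell'=1$ if there is none). Put $\phi^k=S^k-S^{\ell'}$ at a release and $\phi^k=0$ otherwise. Starting from $r_2^1=r^1>0$, set

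$$(1.6)\qquad\begin{cases}r_1^{k+1}=(3+\alpha_3)\max\big(|\mu^k-p^k|,\ \min(1,(D^k)^{\alpha_4})\big),\\ r_2^{k+1}=\max\big(r_1^{k+1},\ r_2^k-\phi^k,\ \tfrac12r_2^k\big),\\ r^{k+1}=\min\{10^q\ ;\ q\in\mathbb Z,\ 10^q\ge r_2^{k+1}\}.\end{cases}$$

We refer to (1.3)–(1.6) as Algorithm 1. When $\{H^k\}$ and $\{(H^k)^{-1}\}$ are bounded, theorem 3.1 of [3] gives two properties.

**(A)** If $\{x^k\}$ is bounded and its limit points are regular, then $\liminf D^k=0$.

**(B)** Suppose that $x^k$ converges to a regular local solution $\bar x$ satisfying the second-order sufficiency condition, and that the solution $\bar d^k$ of (1.2) satisfies

$$(1.7)\qquad |x^k+\bar d^k-\bar x|=o(|x^k-\bar x|).$$

Then $\rho^k=1$ for all large $k$.

Property (A) concerns a subsequence, whereas (B) assumes convergence of the whole sequence. For methods that never lower the penalty coefficient, the whole sequence of residuals tends to zero under standard assumptions; see for instance A.S. Berahas et al. [2]. We ask whether this stronger conclusion survives the modification that yields (B).

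The closest negative result that we know is due to R.M. Chamberlain [5]. He showed that the rule of M.J.D. Powell [12], which may lower the coefficients at every iteration, can cycle. In Algorithm 1, the record $S^k$ excludes cycles that stay away from stationarity. Our example must therefore beat its own record on every turn, and still return to a fixed distance from the feasible set. By comparison, the filter method of A. Wächter and L.T. Biegler [13] also has a guarantee of type (A), but all its limit points are feasible.

Other ways of promoting long steps use a correction of the direction (D.Q. Mayne, E. Polak [11]), an interval of coefficients (F.E. Curtis, J. Nocedal [6]), or second derivatives in the test (A.S. Berahas, R. Bollapragada, J. Shi [1]). Our negative results do not concern these methods.

We borrow from J. Guckenheimer and P. Holmes [7] the idea that symmetry can make an attracting cycle of saddle points persistent. A descent method with a fixed merit function cannot follow such a cycle. The task is to show that the changes in $r^k$ pay for every turn.

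Paragraph II constructs the problem. Paragraph III proves that Algorithm 1, with $H^k=I$, oscillates on it from an open set of starting points. Paragraph IV shows that, in a broad class of rules and with freely chosen matrices, property (B) itself forces non-stationary limit points. It also gives a rule outside this class that avoids them.

## II - A POLYNOMIAL PROBLEM ON THE SPHERE

In paragraphs II and III we take

$$x=(u,y,z)\in\mathbb R^3,\qquad g(x)=\tfrac12(|x|^2-1),\qquad H^k=I .$$

We first describe one iteration from a point $x\ne0$. Put $c=g(x)$, and let

$$G(x)=\nabla f(x)-\frac{x^t\nabla f(x)}{|x|^2}\,x$$

be the tangential gradient. The multiplier of (1.2) is $\lambda(x)=(c-x^t\nabla f(x))/|x|^2$, and $\mu$ is its projection onto $[p-r,p+r]$. Hence

$$(2.1)\qquad d=-\nabla f-\mu x=-G-\nu x,\qquad \nu=c/|x|^2-(\lambda-\mu),$$

$$(2.2)\qquad g(x+\rho d)=(1-\rho)c+\rho(\lambda-\mu)|x|^2+\tfrac12\rho^2|d|^2 .$$

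The residual is $D=|d|+|c|\ge|G|+|c|$.

Since $-d$ is a subgradient of the convex function $\tilde\theta$ at $x+d$, we have $\theta(x)-\tilde\theta(x+\rho d)\ge\rho|d|^2$ for $\rho\in[0,1]$. An accepted step thus lowers $\theta$ by at least $\sigma\rho|d|^2$. Moreover, $\rho$ passes the test (1.4) whenever, for some $M\ge0$,

$$(2.3)\qquad f(x+\rho d)\le f(x)+\rho\nabla f(x)^td+\tfrac12M\rho^2|d|^2\quad\text{and}\quad\rho(M+|p|+r)\le1 .$$

Let $e=(1,0,0)$ and $J(u,y,z)=(-u,z,y)$. Call a function *symmetric* if it is even in $y$, even in $z$ and invariant under $J$. Where the coordinates are nonzero, define $m_u,m_y,m_z$ by

$$G=(u\,m_u,\ y\,m_y,\ z\,m_z).$$

We also use

$$Y=y/u,\quad Z=z/u,\quad N=\max(Y,Z),\quad \psi=\arg(u+iy),\quad V=y\,\partial_uf-u\,\partial_yf=-\partial_\psi f,$$

and we write $\operatorname{dist}(x)$ for the distance from $x$ to $\{e,-e\}$.

Given positive constants $a,\omega,\eta,b$, put $\psi_0=\arctan a$. We define a shell $X$, a cap $C$ and a corridor $T$:

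$$X=\{0\le g\le b\},\qquad C=\{x\in X\ ;\ u,y,z>0,\ N\le a\},$$

$$T=\{x\in X\ ;\ 0<z\le\omega y,\ \ \psi_0\le\psi\le\pi-\psi_0,\ \ g\ge\eta\text{ if }\psi\in[\pi/5,3\pi/8]\}.$$

Let $T_1=\{x\in T\ ;\ \psi\le3\pi/8\}$, and

$$W=C\cup T\cup JC\cup JT,\qquad \Omega=C\cup T_1\cup JC\cup JT_1\cup\{x\in X\ ;\ g\ge\eta\}.$$

The iterates will visit $C$, $T$, $JC$, $JT$ in turn. The condition $g\ge\eta$ in $T$ lets them pass over a rise of $f$ that exists only very near the sphere.

Finally, set

$$\kappa=\sigma/100,\qquad R_0=\max(r^1,\ 3+\alpha_3,\ 12/\sigma),\qquad\rho_0=1/(1+10R_0).$$

**Proposition 2.1**

There exist constants $a,\omega,v_0,\gamma\in(0,1/10]$ and $b\ge1$, a symmetric polynomial $f$ and a smooth function $f_1$ such that, with $\eta=(\beta\rho_0v_0)^2/8$, the following hold.

(i) $\nabla f(\pm e)=0$, and $\pm e$ are strict saddles. On $W$, the quantities $|G|$, $|m_y|$, $|m_z|$ are at most $\kappa$.

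(ii) $\|\nabla^2f_1\|\le\kappa$ on $X$. The values and gradients of $f$ and $f_1$ agree on $\Omega$ and near $\pm e$.

(iii) On $C$,
$$|m_u|\le\kappa,\qquad\gamma\le3(m_u-m_y)\le m_z-m_u,\qquad\gamma N\le|G|\le N .$$

(iv) On $T$, we have $|G|+g\ge\gamma$. In addition, $V\ge v_0$ if $\psi\notin(5\pi/8,3\pi/4)$, and $m_z\ge m_y$ if $\psi\in[\pi/3,5\pi/6]$.

(v) On $W$, we have $|G|+g\ge\gamma\operatorname{dist}(x)$. With $E(x)=\min(\frac14,\frac\gamma2\operatorname{dist}(x))$,
$$x^t\nabla f/|x|^2\le E\ \text{ on }X,\qquad|x^t\nabla f|/|x|^2\le E\ \text{ on }\Omega .$$

(vi) If $0\le g(x)\le\eta$ and $|\mu|\le|\lambda(x)|$, then $g(x-\nabla f(x)-\mu x)\le b$. □

**Proof**

*Two functions on the sphere.* Choose a smooth $F$ on $[0,\pi]$ with $F'<0$ on $(0,\pi)$, equal to $-\sin^2\psi$ near $0$ and to $4\sin^2\psi-1$ near $\pi$. Let $\chi_0,\chi_1$ be smooth nondecreasing functions that pass from $0$ to $1$ on $[\pi/4,3\pi/8]$ and on $[5\pi/8,3\pi/4]$ respectively. For $i=0,1$, define $A_i$ by

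$$A_i(\cos\psi)\sin^2\psi=F(\psi)+\chi_i(\psi).$$

Each $A_i$ is smooth on $[-1,1]$, equal to $-1$ near $1$ and to $4$ near $-1$. On the unit sphere put

$$\Phi_i(u,y,z)=\varepsilon_0\big[A_i(u)y^2+A_i(-u)z^2+K_0y^2z^2\big],\qquad K_0=4+8\max_i\|A_i\|_\infty .$$

These functions are symmetric. They satisfy $\Phi_0\ge\Phi_1$, with equality where $|u|\ge1/\sqrt2$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. With $\xi=x/|x|$, set

$$f_0(x)=\chi(g/\eta)\,\Phi_0(\xi)+\big(1-\chi(g/\eta)\big)\Phi_1(\xi),$$

and cut $f_0$ off radially near the origin. Then $x^t\nabla f_0\le0$ on $X$. If $a,\omega\le1/10$, the value and gradient of $f_0$ agree with those of $\Phi_1(\xi)$ on $\Omega$ and near $\pm e$. In particular $x^t\nabla f_0=0$ there.

*Choice of the constants.* The quantities $G$, $m_y$, $m_z$, $V$ involve only derivatives along spheres. For $f_0$, they are therefore convex combinations of the same quantities for $\Phi_0(\xi)$ and $\Phi_1(\xi)$. So the next three choices do not depend on $\eta$ or $b$.

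1. Take $\varepsilon_0\le\kappa/30$ so small that $|G|$, $|m_y|$, $|m_z|$ and the norm of the Hessian of $\Phi_1(\xi)$ are at most $\kappa/2$ for $|x|\ge1$.

2. As $\xi\to e$, we have $|x|^2m_y\to-2\varepsilon_0$ and $|x|^2m_z\to8\varepsilon_0$. Take $a$ so small that both errors are at most $\varepsilon_0/20$ on $C$.

3. On the half-circle $z=0$, $y>0$, the function $\Phi_i$ gives
$$V=-\varepsilon_0(F'+\chi_i'),\qquad m_z-m_y=2\varepsilon_0\big[A_i(-u)-A_i(u)+K_0y^2\big],$$
where $m_z$ is extended by continuity. The second expression is at least $2\varepsilon_0$ for $\psi\in[\pi/3,5\pi/6]$. By compactness, we can choose $\omega$ and $v_0$ so that, for $0<z\le\omega y$ and $\psi\in[\psi_0,\pi-\psi_0]$:
   - $V\ge2v_0$ for $\Phi_0(\xi)$ if $\psi\notin(\pi/4,3\pi/8)$;
   - $V\ge2v_0$ for $\Phi_1(\xi)$ if $\psi\notin(5\pi/8,3\pi/4)$;
   - $|x|^2(m_z-m_y)\ge\varepsilon_0$ for both if $\psi\in[\pi/3,5\pi/6]$.

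This fixes $\eta$. Next choose $b\ge1$ so that (vi) holds for every $f$ with $|\nabla f-\nabla f_0|\le1$ on $\{0\le g\le\eta\}$.

*Passage to a polynomial.* Approximate $f_0$ by a polynomial in the $C^2$ norm on the ball $\{g\le b\}$, and average it over the finite symmetry group. Its gradient at $e$ is then parallel to $e$, and we cancel it by adding a small multiple of $g$. For any $\varepsilon>0$, this gives a symmetric polynomial $f=f_0+q$ with $\|q\|_{C^2}\le\varepsilon$ and $\nabla q(\pm e)=0$. Put $f_1=\Phi_1(\xi)+q$.

We have $|\nabla q|\le\varepsilon\min(1,\operatorname{dist}(x))$. By evenness, $|\partial_yq|\le\varepsilon|y|$ and $|\partial_zq|\le\varepsilon|z|$. Thus $G$, $V$, $m_y$, $m_z$ change by $O(\varepsilon)$ on $X$. For small $\varepsilon$ this gives (i), (ii), (vi) and the last two assertions of (iv).

On $C$, the errors in item 2 are now at most $\varepsilon_0/10$. The identity $x^tG=0$ gives $m_u=-Y^2m_y-Z^2m_z$, so $|x|^2|m_u|\le\varepsilon_0/5$. These bounds imply (iii) for some $\gamma>0$ independent of $\varepsilon$.

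At a point of $T$, either $g\ge\eta/2$, or $\chi(g/\eta)=1$ and $\psi\notin[\pi/5,3\pi/8]$. In the second case $|G|\ge V/|x|\ge v_0/|x|$. On $C$ we have $\operatorname{dist}(x)\le g+2N$. After reducing $\gamma$, still independently of $\varepsilon$, we obtain the first assertions of (iv) and (v). The rest of (v) follows on taking $\varepsilon\le\gamma/2$. □

## III - AN ATTRACTING CYCLE OF SADDLE POINTS

**Theorem 3.1**

Fix any admissible values of $\beta,\sigma,\alpha_1,\dots,\alpha_4,p^1,r^1$. There exist a polynomial $f$ on $\mathbb R^3$ and a nonempty open set $O$ with the following property. Apply Algorithm 1, with Euclidean norms, $H^k=I$ and $x^1\in O$, to

$$\text{Min } f(x),\qquad\tfrac12(|x|^2-1)=0 .$$

Then:

a) The sequences $\{x^k\}$, $\{p^k\}$, $\{r^k\}$ are bounded, $|x^k|\ge1$, and $\inf\rho^k>0$.

b) The stationary limit points of $\{x^k\}$ are exactly $e$ and $-e$, and both are strict saddles. In particular, no limit point is a local solution.

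c) $\limsup g(x^k)>0$. □

Replacing $f$ by $f-p^1g$ shifts all multipliers by $p^1$ and changes nothing else. We may therefore assume $p^1=0$. We take $f$ from proposition 2.1, and

$$O=\{x\ ;\ u>0,\ \ 0<Z<Y<\delta,\ \ 0<g<Y^2\}.$$

Throughout, $\delta>0$ is sufficiently small. Then $O\subset C$ and $|\lambda^1|\le r^1$, and $D^1\to0$ uniformly on $O$ as $\delta\to0$. The letter $L$ denotes constants that may depend on $f$ and on the parameters, but not on $\delta$, $x^1$ or $k$. We write $c^k=g(x^k)$.

Four lemmas prepare the proof. By symmetry, each also holds after applying $J$.

**Lemma 3.1**

Suppose that $x^1,\dots,x^k\in W$. Then:

(a) $|p^k|\le\min(1/4,r^k/3)$ and $\mu^k=\min(\lambda^k,p^k+r^k)$. If $x^k\in\Omega$, then $\mu^k=\lambda^k$ and $r_1^{k+1}\le R_0$.

(b) The segment $[x^k,x^k+d^k]$ lies in $X$. The point $x^{k+1}$ is a positive multiple of $x^k-h^kG(x^k)$, with $0<h^k\le2\rho^k$. If $x^k\in\Omega$, then $h^k\ge\rho^k$.

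(c) $r_2^k\le r^k\le L$ and $\rho^k\ge1/L$. □

**Proof**

(a) Let $k\ge2$ and $s=\min(1,(D^{k-1})^{\alpha_4})$. By (1.6), $r^k\ge3s$. We bound three terms by $s$.

An update in (1.5) can occur only when $S$ increases. So $p^k$ is either $0$ or a multiplier $\lambda^j$ with $j<k$ and $D^j\le(1+\alpha_2)/S^{k-1}$. Since $\lambda(\pm e)=0$, property (v) gives $|\lambda^j|\le LD^j$. Hence

$$|p^k|\le L\min(D^1,D^{k-1})\le\min(1/4,s),$$

because $\alpha_4<1$ and $D^1$ is small.

Next, $|x^k|\le1+c^{k-1}+|d^{k-1}|=1+D^{k-1}$. Therefore

$$0\le c^k/|x^k|^2\le\min(1/2,\ |x^k|-1)\le s .$$

Finally, (v) gives $\operatorname{dist}(x^k)\le2D^{k-1}/\gamma$, so $E(x^k)\le s$.

By (v), we obtain $\lambda^k\ge-s\ge p^k-r^k$. If $x^k\in\Omega$, we also obtain $|\lambda^k-p^k|\le3s\le r^k$. This proves the assertions on $p^k$ and $\mu^k$; for $k=1$ they hold by the choice of $O$. On $\Omega$ we have $|\lambda^k-p^k|\le\frac12+\frac14+\frac14$, so $r_1^{k+1}\le3+\alpha_3\le R_0$.

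(b) Since $\mu^k\le\lambda^k$, formula (2.2) gives $g\ge0$ on the segment. If $x^k\in\Omega$, then $|d^k|^2=|G|^2+(c^k)^2/|x^k|^2\le|G|^2+c^k/2$. Hence, for $\rho\in[0,1]$,

$$(3.1)\qquad g(x^k+\rho d^k)\le(1-\tfrac34\rho)c^k+\tfrac12\rho|G(x^k)|^2\le b .$$

If $x^k\notin\Omega$, then $c^k<\eta$. Also $|\mu^k|\le|\lambda^k|$, since $p^k+r^k>0$. So (vi) and the convexity of $g$ give $g\le b$ on the segment.

In (2.1) we have $\nu\le1/2$, and $\nu\ge0$ on $\Omega$. It remains to take $h^k=\rho^k/(1-\rho^k\nu)$.

(c) The function $\lambda$ is bounded on $X$, and $|\mu^j-p^j|\le|\lambda^j-p^j|$. So (1.6) bounds $r^k$. Then (2.3), with $M=\max_X\|\nabla^2f\|$, bounds $\rho^k$ from below. □

The next two lemmas describe a stay in the cap. Put $Q=16b/a^2$.

**Lemma 3.2**

Suppose that $x^1,\dots,x^i\in W$, with $x^i\in C$, $Y^i=\delta'\le\delta$ and $c^i\le Q(N^i)^2$. Then there is a first $j>i$ with $x^j\notin C$. For $i\le k<j$,

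$$(3.2)\qquad N^k\ge\delta',\qquad N^{k+1}\ge\tfrac12N^k,\qquad c^k\le Q(N^k)^2,\qquad\gamma N^k\le D^k\le LN^k .$$

Moreover,

$$(3.3)\qquad\min_{i\le k<j}N^k\le2(\delta')^{3/4},\qquad x^j\in T_1,\qquad z^j/y^j\le(\delta'/a)^3 .\quad\square$$

**Proof**

While $x^k\in C$, lemma 3.1 shows that the three coordinates of $x^{k+1}$ are positive. With $\hat h=h^k/(1-h^km_u)\in[\rho^k/2,3\rho^k]$, it gives

$$Y^{k+1}=Y^k\big(1+\hat h(m_u-m_y)\big),\qquad Z^{k+1}=Z^k\big(1-\hat h(m_z-m_u)\big).$$

By (iii), $Y$ is multiplied at each step by a factor between $1+1/L$ and $2$. So $j$ is finite. The coordinate $Z$ decreases, with $Z^{k+1}\ge(1-\rho^k/8)Z^k$. Property (iii) and the inequality $1+t\le\exp t$ show that $ZY^3$ does not increase. Hence

$$(3.4)\qquad Z^k(Y^k)^3\le a(\delta')^3,\qquad i\le k\le j .$$

We have $(N^{k+1})^2\ge(1-\rho^k/4)(N^k)^2$. If $c^k\le Q(N^k)^2$, then (3.1), $|G|\le N$ and $Q\ge1$ give

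$$c^{k+1}\le Q(1-\rho^k/4)(N^k)^2\le Q(N^{k+1})^2 .$$

Since $|G|\le D\le|G|+2c$ on $C$, (3.2) follows.

At the first $k$ with $Y^k\ge(\delta')^{3/4}$, we have $Y^k\le2(\delta')^{3/4}<a$, and (3.4) gives $Z^k\le(\delta')^{3/4}$. At the exit, $a<Y^j\le2a$, so $\psi_0<\psi^j<\pi/5$. By (3.4), $Z^j/Y^j\le(\delta'/a)^3\le\omega$. This proves (3.3). □

**Lemma 3.3**

There is $\delta_0>0$, independent of $\delta$, with the following property. In the setting of lemma 3.2, let $i\le k<j$ and $D^k\le\delta_0$. Then $k+1<j$, and

$$\rho^k=\rho^{k+1}=1\quad\Longrightarrow\quad r^{k+1}\le12/\sigma .\quad\square$$

**Proof**

For small $\delta_0$, the points $x^k$, $x^{k+1}$ and $x^{k+1}+d^{k+1}$ are as close to $e$ as we wish. In particular $k+1<j$.

By (3.2) and (iii), $c^k\le L|G(x^k)|^2$. So $|G(x^k)|\ge(1-\kappa)|d^k|$ for small $\delta_0$. By (i) and (ii), $G$ is $2\kappa$-Lipschitz near $e$. Therefore

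$$|d^{k+1}|\ge|G(x^{k+1})|\ge(1-3\kappa)|d^k| .$$

Suppose that both stepsizes equal $1$, and write $d=d^{k+1}$. By (2.2), $c^{k+1}=\frac12|d^k|^2$ and $c^{k+2}=\frac12|d|^2$. Thus $c^{k+2}\ge(1-\sigma/2)c^{k+1}$, which implies

$$c^{k+2}-(1-\sigma)c^{k+1}\ge\tfrac\sigma2c^{k+2}=\tfrac\sigma4|d|^2 .$$

We have $-\nabla f(x^{k+1})^td=|d|^2-\lambda^{k+1}c^{k+1}$. The test (1.4) at iteration $k+1$ therefore gives

$$(p^{k+1}+r^{k+1})\big(c^{k+2}-(1-\sigma)c^{k+1}\big)\le(1-\sigma)\big(|d|^2-\lambda^{k+1}c^{k+1}\big)+\tfrac\kappa2|d|^2\le2|d|^2 .$$

So $p^{k+1}+r^{k+1}\le8/\sigma$. Since $|p^{k+1}|\le r^{k+1}/3$, the result follows. □

The last lemma shows that a moderate coefficient at the exit of the cap is enough to cross the corridor.

**Lemma 3.4**

Suppose that $x^1,\dots,x^j\in W$, with $x^j\in T_1$, $z^j/y^j\le(\delta'/a)^3$, $\delta'\le\delta$ and $r_2^j\le R_0$. Then $c^{j+1}\ge\eta$, and there is $i'>j$ such that $x^j,\dots,x^{i'-1}\in T$ and

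$$Jx^{i'}\in C,\qquad Y(Jx^{i'})\le(\delta')^2,\qquad N(Jx^{i'})\ge a/4 .\quad\square$$

**Proof**

Suppose that $x^j,\dots,x^k\in T$. We examine $x^{k+1}$, which lies in $X$ and has $y,z>0$ by lemma 3.1.

*The angle.* The determinant of the plane vectors $(u,y)$ and $(u,y)-h(G_u,G_y)$ is $hV$. By lemma 3.1 and (i), $|\psi^{k+1}-\psi^k|<0.02$. By (iv),

$$(3.5)\qquad\psi^{k+1}-\psi^k\ge h^k/L\quad\text{unless }\psi^k\in(5\pi/8,3\pi/4).$$

Thus, once $\psi$ has passed one of the values $\pi/3$, $3\pi/8$, $5\pi/6$, it does not fall below that value again.

*The ratio $z/y$.* Each step multiplies this ratio by $(1-hm_z)/(1-hm_y)\le\exp h$. By (iv), the factor is at most $1$ when $\psi\in[\pi/3,5\pi/6]$. The other steps form an initial string and a final string, on which (3.5) gives $\sum h\le L$. Hence

$$(3.6)\qquad0<z^{k+1}/y^{k+1}\le L(\delta')^3\le\omega .$$

*The infeasibility.* Suppose that $x^k\in T_1$. Then $x^j,\dots,x^k$ all lie in $T_1\subset\Omega$. Lemma 3.1 (a) gives $r_2^k\le R_0$, so $r^k\le10R_0$.

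We have $|d^k|\ge v_0/2$. Indeed, $|G|\ge V/|x^k|\ge v_0/2$ if $|x^k|\le2$, and $c^k/|x^k|\ge3/4$ otherwise. By (2.2),

$$(3.7)\qquad g(x^k+\rho d^k)\ge\eta\quad\text{for }\beta\rho_0\le\rho\le1 .$$

Let $\hat\rho$ be the power of $\beta$ in $(\beta\rho_0,\rho_0]$. Both $x^k$ and $x^k+\hat\rho d^k$ lie in $\Omega$, where $f$ agrees with $f_1$ to first order. Taylor's formula for $f_1$ shows that (2.3) holds at $\hat\rho$ with $M=\kappa$. Therefore $\rho^k\ge\hat\rho$, and (3.7) gives $c^{k+1}\ge\eta$.

These three facts show that $x^{k+1}\in T$ as long as $\psi^{k+1}<\pi-\psi_0$.

*The exit.* Suppose that the iterates stay in $T$ forever. Then $D^k\ge\gamma>D^1$ for $k\ge j$. So $S^k$ and $p^k$ are eventually constant, and there is at most one more release. The coefficient $r^k$ is then eventually nondecreasing. It is bounded and is a power of $10$, so it is eventually constant.

The merit function is now fixed, and each step lowers it by at least $\sigma|d^k|^2/L$. Hence $d^k\to0$. Also $r^k=r^{k+1}\ge3|\mu^k-p^k|$ forces $\mu^k=\lambda^k$, so $c^k=-(x^k)^td^k\to0$. This contradicts $D^k\ge\gamma$.

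Let $i'$ be the first index after $j$ with $\psi^{i'}\ge\pi-\psi_0$. At that point $u<0$ and $y/|u|\le a$. By (3.6), $z/|u|\le L(\delta')^3\le(\delta')^2$. At the preceding iterate $y/|x|\ge a/2$, and one step cannot divide this quantity by more than $2$. Hence $N(Jx^{i'})\ge a/4$. □

**Proof of theorem 3.1**

We apply lemmas 3.2 and 3.4 alternately, exchanging the roles of $e$ and $-e$ each time. Let $\delta_l$ be the value of $\delta'$ for the $l$-th stay in a cap, so that $\delta_1<\delta$ and $\delta_{l+1}\le\delta_l^2$.

The hypothesis $c\le QN^2$ of lemma 3.2 holds for the first stay by the choice of $O$. It holds for later stays because $c\le b$ and $N\ge a/4$ on entry. The induction therefore continues indefinitely, provided that

$$(3.8)\qquad r_2^j\le R_0\quad\text{at the exit index $j$ of every stay.}$$

By lemma 3.1 (a), once $r_2\le R_0$ holds during a stay, it persists up to the exit. This proves (3.8) for the first stay.

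Let $l\ge2$, and suppose that (3.8) fails for the $l$-th stay $i\le k<j$. Then $r^k\ge r_2^k>R_0$ for $i\le k\le j$, while $r_1^{k+1}\le R_0$ for $i\le k<j$. By (1.6), $r_2$ does not increase during the stay, and it loses at least $1$ at each release. By lemma 3.1 (c), the stay contains at most $L$ releases. We show that it contains more.

By (3.2) and (iv), all residuals up to index $i$ are at least $\gamma\delta_{l-1}$. Within the stay, (3.2) gives $D^{k+1}\ge D^k/L$, and (3.3) shows that the residual falls below $L\delta_{l-1}^{3/2}$.

Let $k_1$ be the first index with $D^{k_1}<\gamma\delta_{l-1}$, and let $k_{s+1}$ be the first index with $D^{k_{s+1}}\le\frac12D^{k_s}$. The preceding bounds show that at least $L^{-1}\log(1/\delta)-L$ of these indices lie in the stay. For them,

$$S^{k_s}=1/D^{k_s},\qquad S^{k_{s+1}}-S^{k_s}>1,\qquad D^{k_s}\le\delta_0 .$$

Since $r^k>12/\sigma$, lemma 3.3 shows that one of the iterations $k_{s+1}$, $k_{s+1}+1$ has a stepsize different from $1$. That iteration is a release, unless a release has already occurred after $k_s$. So each interval $(k_s,k_{s+1}+1]$ contains a release.

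These intervals lie in the stay, and those with even $s$ are disjoint. For small $\delta$, this gives too many releases. The threshold on $\delta$ does not depend on $l$, so (3.8) is proved.

The whole sequence therefore lies in $W$ and visits both caps infinitely often. Lemma 3.1 gives a). Since $\delta_l\to0$, (3.2) and (3.3) show that $e$ and $-e$ are limit points. By (v), the closure of $W$ contains no other stationary point. This gives b). Finally, every crossing of a corridor produces an iterate with $g\ge\eta$, which gives c). □

Thus $\liminf$ cannot be replaced by $\lim$ in (A), even if a set of starting points of measure zero is discarded. On these runs, a test $D^k\le\text{tol}$ with a small tolerance can stop the algorithm only near a strict saddle.

The proof applies to every symmetric $C^3$ function with $\nabla f(e)=0$ that is close enough to $f_0$ in the $C^2$ norm. We make no claim about perturbations that break the symmetry, nor about the size of $O$.

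## IV - OTHER ADAPTATION RULES

One might hope to remove the oscillation by a stricter condition for lowering $r^k$. We now show that, in the following class, no condition compatible with (B) suffices.

We keep the line search (1.4). A *rule* chooses $(p^k,r^k)$ deterministically. It may use the matrices $H^1,\dots,H^k$, the iterates $x^1,\dots,x^k$, the earlier trial points, and the values and gradients of $f$ and $g$ at all these points. Its memory is not limited. We require, for some fixed $\tau>1$,

$$(4.1)\qquad r^k\ge\tau|\lambda^k-p^k|,$$

so that $d^k$ solves (1.2). We call the rule *multiplier-driven* if there is a nondecreasing function $\Gamma$ such that, on every run and for all $j\le k$,

$$(4.2)\qquad|p^k|+r^k\le\Gamma\Big(|p^j|+r^j+\max_{j\le i\le k}|\lambda^i|\Big).$$

Condition (4.2) holds, for instance, if $p^k$ is chosen among $p^{k-1}$, $\lambda^{k-1}$, $\lambda^k$, and $r^k$ is raised only to a level bounded in terms of these vectors. This is how (1.5) and (1.6) increase the parameters. The condition says nothing about when, or by how much, $r^k$ is lowered.

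**Theorem 4.1**

Consider a multiplier-driven rule satisfying (4.1). Suppose that (B) holds for every smooth problem and every sequence of positive definite matrices with $\{H^k\}$ and $\{(H^k)^{-1}\}$ bounded. Then, for the problem

$$(4.3)\qquad\text{Min }\tfrac12(u^2-y^2),\qquad z+\tfrac12u^2=0,$$

there exist a non-stationary point $x^1$ and such a sequence of matrices for which $\{x^k\}$ is bounded and returns to $x^1$ infinitely often. □

**Proof**

Put

$$M_0=1+\frac{2}{\sigma(1-1/\tau)},\qquad u_0=\min\Big(\tfrac12,\ \big(1+\Gamma(M_0+1)\big)^{-1/2}\Big),\qquad x^1=(u_0,0,-\tfrac12u_0^2).$$

The point $x^1$ is feasible and is not stationary.

At a point $x$ with $c=g(x)\ge0$, we shall prescribe a multiplier $\lambda\ge0$ and a direction $d=(d_1,d_2,-c-ud_1)$. Let $w=-\nabla f-\lambda\nabla g$, so that

$$w^td=-ud_1+yd_2+\lambda c .$$

If $w^td>0$, then $(d,\lambda)$ solves (1.2) for the positive definite matrix

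$$H=I-\frac{dd^t}{|d|^2}+\frac{ww^t}{w^td}.$$

Its trace is $2+|w|^2/w^td$ and its determinant is $w^td/|d|^2$. We use six kinds of steps.

| Step | Current point | $(d_1,d_2)$ | $\lambda$ | $w^td$ |
|---|---|---|---|---|
| 1 | $y=0$, $u>0$, $u+c\le\frac12$ | $(-u,0)$ | $c$ | $u^2+c^2$ |
| 2 | $u=y=0$, $0<c\le\frac12$ | $(c^2,0)$ | $c$ | $c^2$ |
| 3 | $u=y=0$, $0<c\le\frac12$ | $(0,c)$ | $c$ | $c^2$ |
| 4 | $u=c=0$, $0<y<1$ | $(0,y)$ | $0$ | $y^2$ |
| 5 | $u=c=0$, $1\le y<2$ | $(u_0,y)$ | $0$ | $y^2$ |
| 6 | $u=u_0$, $c=\frac12u_0^2$, $2\le y<4$ | $(0,-y)$ | $2y^2/c$ | $y^2$ |

In every row, $w^td\ge|d|^2/L$ and $|w|\le L|d|$, with $L$ depending only on $u_0$. So the matrices and their inverses are uniformly bounded.

We have $g(x+\rho d)=(1-\rho)c+\frac12\rho^2d_1^2\ge0$. Put $P=p+r$; by (4.1), $P\ge\lambda$. The test (1.4) reads

$$(4.4)\qquad\rho\big((1+P)d_1^2-d_2^2\big)\le2(1-\sigma)\big(w^td+(P-\lambda)c\big).$$

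*Approach to the origin.* Suppose that the run is at $x^1$, after any finite history. Use step 1 when $u>0$ and step 2 when $u=0$. These steps keep $y=0$ and $u\ge0$, and they produce $c>0$. They multiply $u+c$ by at most $1-\rho/4$.

We end this phase when a step 1, taken from a point with $c=\frac12u^2$, is accepted with $\rho=1$.

Suppose that the phase never ends. By (4.2), $P$ stays bounded, so (4.4) bounds the stepsizes from below. Hence $x^k\to0$. A unity step would replace $u+c$ by at most $2(u+c)^2$, and $|x|$ is comparable to $u+c$. So (1.7) holds.

Only finitely many points outside the plane $y=0$ have been examined. Let $\zeta$ be a smooth function equal to $1$ near the origin and to $0$ near those points. The objectives $f$ and $\hat f=f+\zeta y^2$ have the same values and gradients at every examined point. With the same matrices, they therefore produce the same run.

For $\hat f$, the origin is a regular local solution satisfying the second-order sufficiency condition. By (B), all late stepsizes equal $1$. Steps 1 and 2 then alternate. But a unity step 2 lands at a point with $c=\frac12u^2$, so the following step ends the phase. This is a contradiction.

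*The coefficient has become moderate.* Let $j$ be the last iteration of the phase. There (4.4) becomes

$$1+P\le2(1-\sigma)(1+P/2),$$

so $P\le1/\sigma$. By (4.1), $p^j\ge-r^j/\tau$ and $|p^j|\le1+r^j$. Consequently $|p^j|+r^j\le M_0$.

*Return to $x^1$.* The new point has $u=y=0$ and $c>0$. Use step 3, then repeat step 4 until $1\le y<2$. These steps have $d_1=0$, so (4.4) accepts $\rho=1$.

Now use step 5. All multipliers since iteration $j$ are at most $1$, so (4.2) gives $P\le\Gamma(M_0+1)$. Hence $(1+P)u_0^2\le1\le y^2$, and $\rho=1$ is accepted.

We are then in the situation of step 6. It has $d_1=0$, so it is accepted with $\rho=1$, and it lands exactly at $x^1$. Repeating the construction proves the theorem. □

All the examined points lie in a bounded set. One may therefore modify the objective of (4.3) far away, so that the problem has a global solution. Theorem 4.1 covers many rules, but it chooses the matrices, whereas theorem 3.1 treats one algorithm with $H^k=I$.

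We finish by showing that (4.2) cannot be dropped. The device is the familiar one of allowing exceptional steps of summable length; compare the hybrid methods in A.F. Izmailov, M.V. Solodov [9] and the threshold used in [1].

**Algorithm 2**

0) Choose $x^1$. Set $k=1$ and $t=1$.

1) Solve (1.2) for $(d^k,\lambda^k)$, and compute $D^k$ with $\mu^k=\lambda^k$. Stop if $D^k=0$. Let $R^k$ be the least power of $10$ that is at least $1+2\max_{j\le k}|\lambda^j|$.

2) If $D^k\le t$, call the iteration *local*, take $(p^k,r^k)=(\lambda^k,\sqrt{D^k})$ and set $t=D^k/2$. Otherwise take $(p^k,r^k)=(0,R^k)$.

3) Perform the line search (1.4), increase $k$ by one and return to 1). □

This rule satisfies (4.1) with $\tau=2$.

**Proposition 4.1**

Consider an infinite run of Algorithm 2, with $\{H^k\}$ and $\{(H^k)^{-1}\}$ bounded. If $\{x^k\}$ is bounded and its limit points are regular, then $D^k\to0$ and every limit point is stationary. Moreover, (B) holds. □

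**Proof**

A tail of the sequence lies in a compact set of regular points. So $\lambda^k$ and $d^k$ are bounded, $D^k$ is comparable to $|d^k|$, and $R^k$ is eventually equal to some $R$.

The residuals of the local iterations decrease at least geometrically. These iterations therefore have finite total length, and they raise $\theta_{0,R}$ by a finite total amount. At every other late iteration,

$$\theta^k(x^k)-\tilde\theta^k(x^k+\rho d^k)\ge\rho\,(d^k)^tH^kd^k .$$

Taylor's formula then bounds $\rho^k$ from below, so $\theta_{0,R}$ decreases by at least a fixed multiple of $|d^k|^2$. Thus $\sum|d^k|^2<\infty$ and $D^k\to0$. Since the multipliers are bounded, every limit point is stationary.

For (B) we use theorem 2.1 of [3], in the following form. Under the hypotheses of (B), suppose that

$$r^k\to0,\qquad r^k/|x^k-\bar x|\to\infty,\qquad|p^k-\bar\lambda|=o(r^k),$$

where $\bar\lambda$ is the multiplier at $\bar x$. Then $\rho=1$ satisfies (1.4) along the solution of (1.2) for all large $k$.

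By (1.7), $D^k$ is comparable to $|x^k-\bar x|$, and $|\lambda^k-\bar\lambda|=O(|x^k-\bar x|)$. So this result applies to the pairs $(\lambda^k,\sqrt{D^k})$, and every late local iteration has $\rho^k=1$. By (1.7), such an iteration is followed by $D^{k+1}\le D^k/2$, so the next one is local too. Since $D^k\to0$, arbitrarily late local iterations exist. Hence $\rho^k=1$ for all large $k$. □
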